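\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\e}{\mathrm e}
\newcommand{\iu}{\mathrm i}
\newcommand{\x}{\widehat x}
\newcommand{\re}{\operatorname{Re}}

\title[An elementary proof for sparse affine phase retrieval]{An elementary proof of stable $\ell_1$ recovery in affine phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Huang, Sun and Xu showed that $\ell_1$ minimization stably recovers nearly $k$-sparse signals in $\R^n$ from the magnitudes of $O(k\log(\e n/k))$ affine Gaussian measurements. We give a short, self-contained proof of their theorem. It projects out the bias vector and takes one union bound over an explicit finite set. The only tools are the chi-square moment generating function and a variance computation; no restricted isometry property is needed. The proof also removes the upper bound on the bias and makes the constants absolute. The same finite set yields the recovery guarantee for complex signals.
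\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setup}

Let $\F\in\{\R,\C\}$. In sparse affine phase retrieval, a matrix $A\in\F^{m\times n}$ and a bias $b\in\F^m$ are known, and a nearly sparse signal $x_0\in\F^n$ is observed through
\[
 y=|Ax_0+b|+w,\qquad \norm{w}_2\le\epsilon ,
\]
where the modulus is taken entrywise. The signal is estimated by a solution $\x$ of
\begin{equation}\label{eq:prog}
 \min_{x\in\F^n}\norm{x}_1\quad\text{s.t.}\quad \norm{\,|Ax+b|-y\,}_2\le\epsilon .
\end{equation}
The main theorem of Huang, Sun and Xu \cite[Theorem 1.2]{HSX} bounds $\norm{\x-x_0}_2$, uniformly in $x_0$, when $A$ is a real Gaussian matrix with $O(k\log(\e n/k))$ rows. We answer two questions about it affirmatively.
\begin{itemize}
\item[] {\bf Question 1:} Can the theorem be proved directly, without first establishing a restricted isometry property (RIP)?
\item[] {\bf Question 2:} Does the direct method also handle complex signals?
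\end{itemize}

\subsection{Related works}

\subsubsection{Phase retrieval}
When $b=0$, the data determine $x_0$ at best up to a unimodular factor. Injectivity in this sense was studied by Balan, Casazza and Edidin \cite{BCE}. Eldar and Mendelson \cite{EM} proved stability on general subsets of $\R^n$ by working with the normalized sum and difference of two signals. We borrow that device in the complex case.

\subsubsection{Sparse phase retrieval}
Voroninski and Xu \cite{VX} observed that two real measurement vectors with equal magnitudes agree, up to one common sign, on at least half of their entries. This led them to the strong RIP, which controls every submatrix containing at least half of the rows. They verified it using Gaussian concentration, a bound on order statistics and a covering argument. Gao, Wang and Xu \cite{GWX} deduced stability under noise. Xia and Xu treated complex signals, first through a RIP for sparse low-rank matrices \cite{XX21}, and recently through a bi-Lipschitz condition on sparse vectors followed by a block decomposition of the error \cite{XX25}. All these results have $b=0$.

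\subsubsection{Affine phase retrieval}
Gao, Sun, Wang and Xu \cite{GSWX} studied when a bias removes the phase ambiguity. The analysis of \eqref{eq:prog} is due to \cite{HSX}, and we know of no other proof of its main theorem. That proof imports the strong RIP of $A$ from \cite{VX} and extends it to $[A\ \ b]$ through a second covering argument (see Remark \ref{rem:cross}). It then cuts the error into blocks and bounds the tail using a convex decomposition into sparse vectors \cite{CZ,XuXu}. For complex signals, \cite{HSX} adapts the matrix RIP of \cite{XX21}.

\subsubsection{Maurey's empirical method}
Our finite set comes from a classical argument of Maurey \cite{Pisier}. Oliveira \cite[Lemma 5.1]{Oli} and Lecu\'e and Mendelson \cite[Lemma 2.7]{LM} used it for linear measurements, to pass from sparse to general vectors knowing only column norms. Livshyts \cite{Liv} combines related nets, built by random rounding, with small-ball estimates. Union bounds over subsets of rows are familiar from erasure-robust frames \cite{Wang}.

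\subsection{Our contributions}

Our contribution is a shorter route through these known tools. For a fixed unit vector $z$ and a set $I$ of rows, the squared distance from $A_Iz$ to the line $\R b_I$ is a scaled chi-square variable. Thus the bias costs one degree of freedom, whatever its size, and the lower tail is small enough for a union bound over all $I$. Taking this union bound directly on Maurey's finite set gives one inequality, \eqref{eq:key}, that holds for \emph{all} vectors, sparse or not. It therefore applies to the error $\x\mp x_0$ as it stands.

\subsubsection{Real case}

\begin{thm}\label{th:real}
There are absolute constants $C,K\ge1$ with the following property. Let $A\in\R^{m\times n}$ have independent $\N(0,1/m)$ entries, where $m\ge Ck\log(\e n/k)$. Let $b\in\R^m$ satisfy $\norm{b_I}_2\ge\alpha>0$ whenever $|I|\ge m/2$. Then, with probability at least $1-2\e^{-m/2}$, for all $x_0\in\R^n$, $\epsilon\ge0$ and $\norm w_2\le\epsilon$, every solution $\x$ of \eqref{eq:prog} satisfies
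\[
 \norm{\x-x_0}_2\le K\epsilon+\frac{\sigma_k(x_0)_1}{\sqrt k},
\]
provided that the right-hand side is less than $4\alpha$.
\end{thm}

Here $\sigma_k(x_0)_1$ is the $\ell_1$ distance from $x_0$ to the $k$-sparse vectors. In particular, all $k$-sparse signals are recovered exactly when $\epsilon=0$. The numerical constants in our proof are large, and we have not optimized them. A change of parameters gives \cite[Theorem 1.2]{HSX} in its original form, without its additional hypothesis $\norm{b_I}_2<\beta$.

\begin{cor}\label{cor:HSX}
Let $A$ have independent $\N(0,1/m)$ entries and let $b$ be as in Theorem \ref{th:real}. There are $\theta_l,\theta_u>0$, depending only on $\alpha$, such that the following holds. Suppose $a>\theta_u/\theta_l$, $a(k+1)\le n$ and $m\ge2Ca(k+1)\log(\e n/k)$, and put
\[
 K_1=\frac{2(1+1/\sqrt a)}{\sqrt{\theta_l}-\sqrt{\theta_u}/\sqrt a},\qquad K_2=\sqrt{\theta_u}\,K_1+2 .
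\]
With probability at least $1-2\e^{-m/2}$, for all $x_0\in\R^n$ and $\norm w_2\le\epsilon$, every solution of \eqref{eq:prog} satisfies
\[
 \norm{\x-x_0}_2\le R:=K_1\epsilon+K_2\frac{\sigma_k(x_0)_1}{\sqrt{a(k+1)}},\qquad\text{provided }R<2 .
\]
\end{cor}

\begin{proof}
Set $\mu=\min(1,\alpha)$, $\theta_l=(\mu/K)^2$ and $\theta_u=1$, so that $K_2\ge K_1\ge K/\mu$. The integer $s=\lceil a(k+1)\rceil$ satisfies $k\le s\le\min(n,2a(k+1))$, so Theorem \ref{th:real} applies with $s$ in place of $k$. Its right-hand side is at most $\mu R$, which is at most $R$ and less than $2\alpha$.
\end{proof}

\subsubsection{Complex case}
Here we treat amplitudes ($p=1$) and intensities ($p=2$) together. A standard complex Gaussian variable has independent $\N(0,1/2)$ real and imaginary parts.

\begin{thm}\label{th:complex}
Let $A\in\C^{m\times n}$ have independent standard complex Gaussian entries. Let $b\in\C^m$ satisfy $\alpha\le|b_j|\le\beta$ for at least $\gamma m$ indices $j$, where $\alpha,\beta,\gamma>0$. There are $C',K',c>0$, depending only on $\alpha,\beta,\gamma$, such that for $m\ge C'k\log(\e n/k)$ the following holds with probability at least $1-2\e^{-cm}$. For all $p\in\{1,2\}$, $x_0\in\C^n$ and $y=|Ax_0+b|^p+w$ with $\norm w_2\le\epsilon$, every solution $\x$ of
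\[
 \min_{x\in\C^n}\norm x_1\quad\mathrm{s.t.}\quad\norm{\,|Ax+b|^p-y\,}_2\le\epsilon
\]
satisfies
\begin{equation}\label{eq:cbound}
 \min_{\theta\in\R}\bigl(\norm{\x-\e^{\iu\theta}x_0}_2+|1-\e^{\iu\theta}|\bigr)
 \le\frac{K'\epsilon}{\sqrt m\,(1+\norm{x_0}_2)^{p-1}}+\frac{\sqrt2\,\sigma_k(x_0)_1}{\sqrt k}.
\end{equation}
In particular, $\x=x_0$ if $x_0$ is $k$-sparse and $\epsilon=0$.
\end{thm}

For $p=2$ and $k$-sparse $x_0$, this is, up to the values of the constants, the recovery guarantee obtained by combining Theorems 1.5 and 1.6 of \cite{HSX}. Those two statements concern a matrix RIP, which we bypass and do not reprove. Noisy complex amplitudes and approximately sparse complex signals are not covered in \cite{HSX}.

\begin{rem}
The complex results of \cite{HSX} allow a bias that is independent of $A$ and has independent, uniformly sub-gaussian entries with $\E\norm b_1\ge c_1m$. Such a bias has $\E\norm b_2^2\le c_2m$ for some constant $c_2$. Take $\alpha=c_1/4$, $\beta=4c_2/c_1$ and $\gamma=c_1/(4\beta)$. Summing
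\[
 |b_j|\le\alpha+\beta\,\mathbf 1_{\{\alpha\le|b_j|\le\beta\}}+|b_j|^2/\beta
\]
shows that the expected number of indices with $\alpha\le|b_j|\le\beta$ is at least $2\gamma m$. By Hoeffding's inequality \eqref{eq:hoef}, the hypothesis of Theorem \ref{th:complex} holds with probability at least $1-\e^{-2\gamma^2m}$. So these biases are covered too.
\end{rem}

\subsection{Notations}
Throughout, $1\le k\le n$ are integers and $[m]=\{1,\dots,m\}$. For an index set $I$, we write $A_I$ and $b_I$ for the rows of $A$ and the entries of $b$ indexed by $I$. The standard basis vectors are $e_1,\dots,e_n$, and $\chi^2_d$ is a chi-square variable with $d$ degrees of freedom. Maurey's set is
\[
 \mathcal M_{n,L}=\Bigl\{\frac{z_1+\dots+z_L}{L}:\ z_1,\dots,z_L\in\{0,\pm e_1,\dots,\pm e_n\}\Bigr\}\subset\R^n .
\]
Three standard facts, Lemmas \ref{le:maurey}--\ref{le:cone}, are proved in the appendix.

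\section{Proof of Theorem \ref{th:real}}

\begin{lem}\label{le:key}
Let $A\in\R^{m\times n}$ have independent $\N(0,1/m)$ entries and let $b\in\R^m$ be any fixed vector. Put $L=10^{10}k$ and suppose $m\ge6L\log(\e n/k)$. With probability at least $1-2\e^{-m/2}$,
\begin{equation}\label{eq:key}
 \norm x_2+|t|\,\norm{b_I}_2\le 4001\,\norm{A_Ix+tb_I}_2+\frac{\norm x_1}{4\sqrt k}
\end{equation}
for all $x\in\R^n$, all $t\in\R$ and all $I\subseteq[m]$ with $|I|\ge m/2$.
\end{lem}

\begin{proof}
Let $\mathcal M=\mathcal M_{n,L}$, so that $|\mathcal M|\le\e^{m/2}$ by Lemma \ref{le:maurey}. For fixed $z\ne0$, the vector $\sqrt m\,Az/\norm z_2$ is standard Gaussian. Its squared norm has law $\chi_m^2$. For fixed $I$, the squared distance from its restriction to $I$ to the subspace $\R b_I$ has law $\chi^2_d$, where $d\ge|I|-1\ge m/3$. By Lemma \ref{le:chi} and a union bound over $z$ and $I$, outside an event of probability
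\[
 |\mathcal M|\bigl(\e^{-m}+2^m(2\e)^{-m}\bigr)\le2\e^{-m/2}
\]
we have, for all $z\in\mathcal M$, $t\in\R$ and $|I|\ge m/2$,
\begin{equation}\label{eq:net}
 \norm{Az}_2\le3\norm z_2,\qquad \norm z_2\le1000\,\norm{A_Iz+tb_I}_2 .
\end{equation}
The triangle inequality then gives
\begin{equation}\label{eq:net2}
 \norm z_2+|t|\,\norm{b_I}_2\le4\norm z_2+\norm{A_Iz+tb_I}_2\le4001\,\norm{A_Iz+tb_I}_2 .
\end{equation}

Inequality \eqref{eq:key} is trivial for $x=0$ and is homogeneous in $(x,t)$, so assume $\norm x_1=1$. Each $e_i$ lies in $\mathcal M$, so by \eqref{eq:net} the columns of $A$ have norm at most $3$. Lemma \ref{le:maurey} gives $z\in\mathcal M$ such that $\norm{x-z}_2$ and $\norm{A(x-z)}_2$ are both at most $\sqrt{10/L}$. Replacing $z$ by $x$ on the two outer sides of \eqref{eq:net2} therefore costs at most $4002\sqrt{10/L}\le1/(4\sqrt k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:real}]
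Take $C=6\cdot10^{10}$ and $K=4\cdot4001$, and assume that \eqref{eq:key} holds. Since $x_0$ is feasible,
\[
 \norm\x_1\le\norm{x_0}_1,\qquad\norm{\,|A\x+b|-|Ax_0+b|\,}_2\le2\epsilon .
\]
For real numbers, $\bigl||r|-|s|\bigr|$ equals $|r-s|$ or $|r+s|$. One of the two signs serves for at least half of the rows. Hence there are $\omega\in\{1,-1\}$ and $I$ with $|I|\ge m/2$ such that $h=\x-\omega x_0$ satisfies
\[
 \norm{A_Ih+(1-\omega)b_I}_2\le2\epsilon .
\]
By Lemma \ref{le:cone}, $\norm h_1\le2\sqrt k\,\norm h_2+2\sigma_k(x_0)_1$. Insert these two bounds in \eqref{eq:key}, with $x=h$ and $t=1-\omega$, and move $\norm h_2/2$ to the left. After doubling,
\[
 \norm h_2+2(1-\omega)\alpha\le K\epsilon+\frac{\sigma_k(x_0)_1}{\sqrt k}.
\]
The right-hand side is less than $4\alpha$, so $\omega=1$ and $h=\x-x_0$.
\end{proof}

\begin{rem}\label{rem:cross}
Projecting out $b_I$ also avoids a faulty step in the arXiv version of \cite{HSX}. Inequality (16) there asserts that the cross term $\ip{A_Ix}{b_I}$ is small for all $I$ simultaneously, although the estimate it invokes concerns one fixed $I$. For $b=m^{-1/2}(1,\dots,1)$ and $x=e_1$, the asserted bound is at most $1/200$. But if $I$ is the larger of the two sets on which $Ae_1$ has constant sign, then $|\ip{A_Ix}{b_I}|\to1/\sqrt{2\pi}$ in probability as $m\to\infty$. By Corollary \ref{cor:HSX}, the statement of the main theorem is unaffected.
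\end{rem}

\section{Proof of Theorem \ref{th:complex}}

We use only the following two consequences of the feasibility of $x_0$:
\begin{equation}\label{eq:feas}
 \norm\x_1\le\norm{x_0}_1,\qquad\norm{\,|A\x+b|^p-|Ax_0+b|^p\,}_2\le2\epsilon .
\end{equation}
Both survive the deletion of rows. At the cost of factors depending on $\gamma$, we may thus assume $\alpha\le|b_j|\le\beta$ for all $j$. We may also assume $\alpha\le1$ and $\beta\ge3$. We need Hoeffding's inequality \cite{Hoef}: if $S$ is the average of $m$ independent random variables with values in $[0,1]$, then
\begin{equation}\label{eq:hoef}
 \PP(S<\E S-\eta)\le\e^{-2\eta^2m}\qquad(\eta>0).
\end{equation}

Put $A'=[A\ \ b]$. For $s,t\in\C$ and $u,v\in\C^{n+1}$, define
\[
 f(s,t)=\frac{|\re(s\bar t\,)|}{1+|s|^2+|t|^2},\qquad
 F(u,v)=\frac1m\sum_{j=1}^mf\bigl((A'u)_j,(A'v)_j\bigr).
\]
Then $0\le f\le1$, and $f$ is $1$-Lipschitz on $\C^2=\R^4$. Indeed, with $r^2=|s|^2+|t|^2$, the gradient of $\re(s\bar t\,)/(1+r^2)$ has length at most $r/(1+r^2)+r^3/(1+r^2)^2\le1$. Let $\mathcal U$ be the set of pairs of unit vectors $u,v\in\C^{n+1}$ such that
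\[
 \norm u_1,\norm v_1\le5\sqrt k,\qquad\ip uv\in\R,\qquad\re(u_{n+1}\bar v_{n+1})=0 .
\]

\begin{lem}\label{le:ckey}
There are $\eta,C''>0$, depending only on $\alpha,\beta$, such that if $m\ge C''k\log(\e n/k)$, then $F\ge\eta$ on $\mathcal U$ with probability at least $1-2\e^{-\eta^2m}$.
\end{lem}

\begin{proof}
We first bound the deterministic function $\Phi=\E F$ from below. Fix $(u,v)\in\mathcal U$ and $j$, and write the $j$th row of $A'$ as $(a^*,b_j)$. Put $s=(A'u)_j$, $t=(A'v)_j$ and
\[
 H'=\tfrac12(uv^*+vu^*)=\begin{pmatrix}H&h\\h^*&0\end{pmatrix},
 \qquad\text{so that}\quad\norm{H'}_F^2=\tfrac12\bigl(1+\ip uv^2\bigr)\ge\tfrac12 .
\]
Then $Q:=\re(s\bar t\,)=a^*Ha+2\re(\bar b_ja^*h)$. The first term is even in $a$ and has variance $\norm H_F^2$, as one sees by diagonalizing $H$. The second is odd in $a$ and has variance $2|b_j|^2\norm h_2^2$. Hence $\E Q^2\ge\alpha^2\norm{H'}_F^2\ge\alpha^2/2$. With $W=1+|s|^2+|t|^2$ we have $|Q|=f(s,t)W$, so Cauchy--Schwarz and $f^4\le f$ give
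\[
 \alpha^4/4\le(\E Q^2)^2\le\E f(s,t)\cdot\E W^4 .
\]
The Gaussian variables $s,t$ have variances at most $1$ and means of modulus at most $\beta$, so $\E W^4$ is bounded in terms of $\beta$. Thus $\Phi\ge4\eta$ on $\mathcal U$ for some $\eta=\eta(\alpha,\beta)\in(0,1)$.

Now regard pairs $(u,v)$ as vectors $\xi\in\R^{4n+4}$. Those in $\mathcal U$ have $\norm\xi_1\le15\sqrt k$. Let $B$ be the real matrix of the map $\xi\mapsto(A'u,A'v)/\sqrt m$. Since $f$ is $1$-Lipschitz and $\E\norm{B\xi}_2^2\le\beta^2\norm\xi_2^2$, for all $\xi,\zeta$ we have
\begin{equation}\label{eq:lip}
 |F(\xi)-F(\zeta)|\le\norm{B(\xi-\zeta)}_2,\qquad|\Phi(\xi)-\Phi(\zeta)|\le\beta\norm{\xi-\zeta}_2 .
\end{equation}
Let $L=k\lceil225\beta^2(1+\beta^2)/\eta^2\rceil$ and $\mathcal M=15\sqrt k\,\mathcal M_{4n+4,L}$. For $C''$ large we have $n\le\e^m$ and, by Lemma \ref{le:maurey}, $|\mathcal M|\le\e^{\eta^2m}$. By \eqref{eq:hoef}, $F\ge\Phi-\eta$ on $\mathcal M$ except with probability $\e^{-\eta^2m}$. By Lemma \ref{le:chi}, applied to $2\norm{Ae_i}_2^2\sim\chi^2_{2m}$, all columns of $B$ have norm at most $\beta$ except with probability $n\e^{-2m}\le\e^{-m}$.

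Suppose neither exception occurs. For $\xi\in\mathcal U$, Lemma \ref{le:maurey} gives $\zeta\in\mathcal M$ that makes both right-hand sides in \eqref{eq:lip} at most $\eta$. Therefore
\[
 F(\xi)\ge F(\zeta)-\eta\ge\Phi(\zeta)-2\eta\ge\Phi(\xi)-3\eta\ge\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:complex}]
Assume $F\ge\eta$ on $\mathcal U$. Put $x'=(\x,1)$ and $z'=\omega(x_0,1)$, where $|\omega|=1$ is chosen so that $\ip{x'}{z'}\ge0$. Let $d=\norm{x'-z'}_2$ and $D=\norm{x'+z'}_2$. Then
\[
 D\ge d,\qquad D\ge\norm{z'}_2\ge(1+\norm{x_0}_2)/\sqrt2,
\]
and the left-hand side of \eqref{eq:cbound} is at most $\sqrt2\,d$. So we may assume $d>\sigma_k(x_0)_1/\sqrt k$.

Set $u=(x'-z')/d$ and $v=(x'+z')/D$. Lemma \ref{le:cone} gives
\[
 \norm{x'\pm z'}_1\le2\sqrt k\,\norm{\x\pm\omega x_0}_2+2\sigma_k(x_0)_1+|1\pm\omega|\le5\sqrt k\,\norm{x'\pm z'}_2 .
\]
Also $\ip uv$ is real and $\re\bigl((1-\omega)(1+\bar\omega)\bigr)=0$. Hence $(u,v)\in\mathcal U$.

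Let $X,Z,s,t$ be the $j$th entries of $A'x',A'z',A'u,A'v$. Then
\[
 |X|^2-|Z|^2=dD\re(s\bar t\,),\qquad|X|+|Z|\le d|s|+D|t|\le D(1+|s|^2+|t|^2).
\]
It follows that $\bigl||X|^p-|Z|^p\bigr|\ge dD^{p-1}f(s,t)$ for both $p=1$ and $p=2$. Averaging over $j$ and using \eqref{eq:feas} with Cauchy--Schwarz, we obtain
\[
 2\epsilon/\sqrt m\ge dD^{p-1}F(u,v)\ge\eta\,dD^{p-1}.
\]
Together with the lower bound on $D$, this proves \eqref{eq:cbound}.
\end{proof}

\appendix
\section{Supporting lemmas}

\begin{lem}[Maurey; see \cite{Pisier}]\label{le:maurey}
For every integer $L\ge k$, we have $\log|\mathcal M_{n,L}|\le3L\log(\e n/k)$. If $B$ is a real matrix whose $n$ columns have norm at most $M$, and $\norm x_1\le1$, then some $z\in\mathcal M_{n,L}$ satisfies
\[
 \norm{x-z}_2^2+\norm{B(x-z)}_2^2\le(1+M^2)/L .
\]
\end{lem}

\begin{proof}
Counting multisets gives $|\mathcal M_{n,L}|\le\binom{2n+L}{L}\le(3\e n/k)^L\le(\e n/k)^{3L}$. Let $Y$ equal $\operatorname{sign}(x_i)e_i$ with probability $|x_i|$, and $0$ with the remaining probability, so that $\E Y=x$. If $z$ is the average of $L$ independent copies of $Y$, the left-hand side has expectation at most $\E(\norm Y_2^2+\norm{BY}_2^2)/L\le(1+M^2)/L$.
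\end{proof}

\begin{lem}\label{le:chi}
We have $\PP(\chi_m^2>9m)\le\e^{-m}$, and $\PP(\chi_d^2<10^{-6}m)\le(2\e)^{-m}$ for $d\ge m/3$.
\end{lem}

\begin{proof}
Use Markov's inequality and $\E\,\e^{\lambda\chi_d^2}=(1-2\lambda)^{-d/2}$ for $\lambda<1/2$. With $\lambda=1/4$, the first probability is at most $2^{m/2}\e^{-9m/4}\le\e^{-m}$. With $\lambda=-10^6/2$, the second is at most $\e^{m/2}10^{-3d}\le(\sqrt\e/10)^m\le(2\e)^{-m}$.
\end{proof}

\begin{lem}[cf.\ \cite{CRT}]\label{le:cone}
Let $\x,x_0\in\F^n$ with $\norm\x_1\le\norm{x_0}_1$, and let $|\omega|=1$. Then $h=\x-\omega x_0$ satisfies $\norm h_1\le2\sqrt k\,\norm h_2+2\sigma_k(x_0)_1$.
\end{lem}

\begin{proof}
Let $T$ index $k$ entries of $x_0$ of largest modulus. Then
\[
 \norm{h_{T^c}}_1-\sigma_k(x_0)_1\le\norm{\x_{T^c}}_1\le\norm{x_0}_1-\norm{\x_T}_1\le\norm{h_T}_1+\sigma_k(x_0)_1 ,
\]
and $\norm{h_T}_1\le\sqrt k\,\norm h_2$.
\end{proof}

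\end{document}
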